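# PARETO OPTIMIZATION IN DYNAMIC NETWORKS WITH BLACK-BOX COSTS: FEWEST EVALUATIONS AND A TIME BOUND IN THE GAP TO THE STATIC FRONT

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Getachew, Kostreva and Lancaster proved that all efficient simple paths in a network with bounded time-dependent vector costs can be found in finitely many iterations. We give a deterministic algorithm for the same problem with two further guarantees. First, if lower bounds on the costs are given and the link functions are otherwise known only by evaluation, it makes exactly those evaluations that every correct deterministic algorithm must make. Second, for a fixed number of objectives and fixed $\varepsilon>0$, it finds the Pareto fronts in $(2+\varepsilon)^\kappa$ times a polynomial number of arithmetic operations. Here $\kappa$ is the additive gap between the true fronts and the static fronts given by the lower bounds. The polynomial is in the numbers of nodes and evaluations, the size of the static fronts, and a width parameter that can be exponential in general. The width drops out for one objective, and for two positive integer objectives with a small gap. For three integer objectives it cannot be dropped unless P = NP.*

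Keywords: Pareto optimization, dynamic network, simple path, dynamic programming, instance optimality, parameterized complexity.

## 1. INTRODUCTION

Bellman's method [3] for routing problems relies on the optimality of the subpaths of an optimal path. This property is lost when costs depend on time. Cooke and Halsey [7] restored it by means of a time grid. Kostreva and Wiecek [14] treated several objectives, either on a grid or under monotonicity assumptions. Discrete time also underlies the bicriteria algorithms of Hamacher *et al.* [12] and the recent algorithms of Marica *et al.* [16], whose paths may revisit nodes.

Getachew, Kostreva and Lancaster [10] dispensed with both the grid and monotonicity. They alternate dynamic programming on the infima of the costs with evaluation of the paths found. Their main result, Theorem 4 of [10], is that this process ends with all efficient simple paths from all nodes. They gave no bound on the work, but conjectured that it is polynomially comparable to time-invariant dynamic programming. Two difficulties stand in the way of such a bound.

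The first is the number of times at which the costs must be inspected. The idea of examining only what the lower bounds cannot exclude goes back to the analysis of A* by Dechter and Pearl [8], extended to several objectives by Mandow and Pérez de la Cruz [15]. Dellin and Srinivasa [9] and Haghtalab *et al.* [11] developed it for static edge costs that are expensive to evaluate. Our evaluation rule and Theorem 1 adapt this idea to pairs consisting of a link and a time.

The second is that a cycle cannot simply be deleted, because deleting it changes all later arrival times. Casteigts *et al.* [6] showed that finding simple temporal paths with bounded waiting is NP-hard. Bezáková *et al.* [4] find a simple path with $k$ more links than a shortest one in randomized time $4^k$ times a polynomial; Akmal *et al.* [1] give faster algorithms for undirected graphs. Zschoche [21] obtained the bound $4^k$ above the temporal distance. These are the closest predecessors of our time bound, and we borrow from [4, 21] the idea of cutting a path into sections of at most $2k+1$ links.

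Those methods concern one objective with unit lengths, and they order the nodes by distance. Vector costs provide no such order. Nor does scalarization help: if three paths have constant costs $(M,4M)$, $(3M,3M)$ and $(4M,M)$, the second is efficient but exceeds the optimum of every convex combination of the objectives by at least $M/2$. Our main tool, Theorem 2, decomposes every path whose cost is near the static *front*. It confines the pieces of the path to overlapping node sets, each containing only slightly more than $k$ of its nodes. Within these sets we use the universal families of Naor *et al.* [18], updated one block at a time as in Nederlof's algorithm for weighted $k$-Path [19].

The resulting algorithm has the following properties.

1. It finds all efficient paths under the assumptions of [10].
2. Among deterministic algorithms that know only the network and the lower bounds, it makes the fewest evaluations on every instance.
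3. Its running time is $(2+\varepsilon)^\kappa$ times a polynomial in the parameters $n,q,\Phi,\Lambda$ of Section 2, for fixed $\varepsilon$ and a fixed number of objectives. The gap $\kappa$ need not be known.
4. It takes polynomial time on a family where the algorithm of [10] needs exponentially many iterations.
5. It attains the polynomial comparison conjectured in [10] under three explicit conditions. None of them can simply be omitted, assuming P ≠ NP for two of the three.

## 2. ALGORITHM DEVELOPMENT

### Notation, definitions, and terminology

*Network, paths and costs*

Let $G=(N,E)$ be a directed network with $N=\{1,\dots,n\}$, $n\ge2$, and destination $d$. We may assume that no link leaves $d$ and that every node can reach $d$. A *path* has distinct nodes; a *walk* need not. For $s\ne d$, let $P_s$ be the set of paths from $s$ to $d$.

Each link $e$ has a bounded cost function $c_e:[0,\infty)\to\mathbb R^p$ and a bounded positive travel time function $\tau_e$. We are given vectors $\ell_e$ with $0\le\ell_e\le c_e(t)$ for all $t$, for example the infima. A path starts at time $0$ and never waits. Entering $e$ at time $t$, it pays $c_e(t)$ and arrives at time $t+\tau_e(t)$. Its total is the *true cost* $\Gamma(\Pi)$. The sum of its lower bounds is $\Gamma_0(\Pi)$.

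Vector inequalities are componentwise, and $y$ *dominates* $z$ if $y\le z$ and $y\ne z$. A path in $P_s$ is *efficient* if no true cost of a path in $P_s$ dominates its own. The costs of the efficient paths form the *true front* of $s$.

The number $p$ is fixed. An addition, subtraction or comparison of real numbers counts as one operation.

*Evaluations and critical pairs*

An *evaluation* of $(e,t)$ returns $c_e(t)$ and $\tau_e(t)$. Nothing else about these functions is available.

Suppose that $\Pi\in P_s$ enters $e$ at time $t$. Charge the links before $e$ their true costs, and charge $e$ and all later links their lower bounds. If the total is dominated by no true cost of a path in $P_s$, then $(e,t)$ is *critical*, with *witness* $\Pi$. Let $q$ be the number of critical pairs, over all start nodes. It is finite. If the travel times are integers at most $\bar\tau$, then $q\le n^3\bar\tau$.

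*Static fronts and balls*

Let $F(u,v)$ be the set of nondominated $\Gamma_0$-costs of paths from $u$ to $v$, with $F(u,u)=\{0\}$, and put
$$\Phi=\max_{u,v}|F(u,v)|.$$
Time-invariant label setting [17] computes all these sets in time polynomial in $n$ and $\Phi$. Since $\ell_e\ge0$, the $\Gamma_0$-cost of any walk from $u$ to $v$ is at least some member of $F(u,v)$.

For a fixed start node $s$, the *ball* of radius $z\in\mathbb R^p$ is
$$R(z)=\{u:\ f\le z\text{ for some }f\in F(s,u)\}.$$
Balls grow with $z$, and
$$u\in R(z),\quad e=(u,v),\quad c\ge\ell_e\quad\Longrightarrow\quad v\in R(z+c).\tag{1}$$
A ball is unchanged if each coordinate of $z$ is rounded down to a value taken by that coordinate in $\bigcup_uF(s,u)$, or replaced by $-1$ if there is none below it. Hence there are at most $(n\Phi+1)^p$ balls, including the empty set, and they can be listed.

*The gap*

Fix a vector $\omega$ with $0\le\omega\le\ell_e$ for all $e$. It is the unit in which the gap is measured.

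For an integer $k$ with $0\le k<n-1$, a vector $z$ is *$k$-close at $u$* if
$$u\notin R(z-(k+1)\omega).$$
By convention every vector is $(n-1)$-close. Closeness is preserved when $z$ decreases or $k$ increases.

The *gap* $\kappa$ is the least $k$ with $0\le k<n-1$ such that, for every $s\ne d$ and every $f\in F(s,d)$, the vector $f+(k+1)\omega$ is dominated by the true cost of a path in $P_s$. If there is no such $k$, put $\kappa=n-1$. In particular, $\kappa=0$ if the costs equal their lower bounds and $\omega\neq0$.

*The width*

A *mixed cost* from $s$ to $u$ is the cost of a walk from $s$ to $u$ with at most $2n^2$ links, where each traversal of a link $e$ is charged either $\ell_e$ or $c_e(t)$ for some critical pair $(e,t)$. The *width* $\Lambda$ is the largest number, over all $s$ and $u$, of pairwise incomparable mixed costs from $s$ to $u$ that are $\kappa$-close at $u$. It is estimated in Theorem 5.

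*The state network*

Let $Q$ be the set of pairs evaluated so far. The network $H_Q$ has the following states:

- the source $(s,0)$;
- a timed state $(v,t+\tau_e(t))$ for each $(e,t)\in Q$, where $v$ is the head of $e$;
- an untimed state $(v,*)$ for each node $v$.

The timed states at $d$ are replaced by a single state $d^\circ$, and we write $d^*=(d,*)$. There are at most $|Q|+n+2$ states.

Each link $e=(u,v)$ gives one arc out of each state at $u$. If the state is $(u,t)$ and $(e,t)\in Q$, the arc leads to $(v,t+\tau_e(t))$ and costs $c_e(t)$. In all other cases it leads to $(v,*)$ and costs $\ell_e$.

A *route* is a walk from the source whose states have distinct nodes. It is $k$-close if its cost is $k$-close at its last node. The paths $\Pi\in P_s$ correspond bijectively to the routes ending at $d^\circ$ or $d^*$. The cost $\Gamma_Q(\Pi)$ of the route satisfies $\Gamma_Q(\Pi)\le\Gamma(\Pi)$. If the route ends at $d^\circ$, equality holds and $\Pi$ is called *settled*.

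*Universal families*

We use the following theorem of Naor, Schulman and Srinivasan [18]. For $1\le m\le n$ there is a family $\mathcal U(m)$ of at most $2^{m+O(\log^2(m+1))}\log n$ subsets of $N$ such that, whenever $X,X'$ are disjoint and $|X|+|X'|\le m$, some member contains $X$ and misses $X'$. It can be constructed deterministically within this bound times a polynomial in $n$. Put $\mathcal U(0)=\{\varnothing\}$.

*Plans*

Given $0<\varepsilon\le1$ and $0\le k\le n-1$, put
$$\delta=\varepsilon/6,\qquad b=\max\{1,\lceil\delta k\rceil\},\qquad h=1+\lfloor3/\delta\rfloor.$$
A *barrier* is a ball, the set $\{s\}$, or the set $N$. The *new nodes* of a walk in $H_Q$ are the nodes of all its states but the first.

Let $\alpha,\alpha'$ be states and let $B\subsetneq B'$ be barriers. A *plan* from $(\alpha,B)$ to $(\alpha',B')$ consists of the following data.

1. States $\alpha=\gamma_0,\dots,\gamma_r=\alpha'$, where $1\le r\le h$, and positive integers $n_1,\dots,n_r$ with sum at most $2k+1$. These prescribe $r$ walks, called *runs*, one with $n_j$ arcs from $\gamma_{j-1}$ to $\gamma_j$ for each $j$.
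2. An order in which to build the runs, and balls $D_1\subseteq\dots\subseteq D_r$ and $U_1\subseteq\dots\subseteq U_r$. The run built $\rho$-th has the *window*
$$W_\rho=(U_\rho\setminus D_\rho)\cap(B'\setminus B).$$
3. A partition of $\{1,\dots,n\}$ into at most $h$ intervals. Two nodes of $\bigcup_\rho W_\rho$ belong to the same *block* if they lie in the same interval and in exactly the same windows.
4. A *quota* $m_Z\in\{0,\dots,b\}$ for each block $Z$, such that
$$\sum_{Z\subseteq W_\rho}m_Z\le k+b\qquad(1\le\rho\le r).\tag{2}$$

Because the balls are nested, the windows containing a given node are consecutive. In particular there are at most $h^3$ blocks.

A walk *follows* the plan if it is a concatenation of runs as in item 1, the new nodes of each run lie in its window, and each block $Z$ contains at most $m_Z$ of its new nodes.

## 3. THE ALGORITHM

To *store* an object in a list means the following. If a member of the list has cost at most that of the object, discard the object. Otherwise insert it and remove the members it dominates.

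### The dynamic programming phase

The procedure $\mathrm{DP}(H,k)$ applies to any network $H$ obtained from $H_Q$ by deleting arcs, including $H_Q$ itself. It keeps a list of routes for each pair $(\alpha,B)$ of a state and a barrier. Initially the list of $((s,0),\{s\})$ holds the route with no arcs, and the other lists are empty.

Take the pairs $(\alpha,B)$ in order of increasing $|B|$. For each route in the list of $(\alpha,B)$ and each plan from $(\alpha,B)$ to any $(\alpha',B')$, carry out the construction below. At the end, return for each state $\beta$ the list of $(\beta,N)$.

The construction builds the runs in the planned order, one arc at a time. A *partial solution* consists of the given route and the arcs built so far, and its cost is their total cost. Partial solutions are stored in *cells*. While the $\rho$-th run is being built, a cell is labelled by:

- the index $\rho$, the number of arcs built, and the current state;
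- for each block $Z\subseteq W_\rho$, the number of new nodes used in $Z$;
- for each such block, a *mask* $T_Z\in\mathcal U(m_Z)\cup\{\varnothing\}$ containing those nodes.

At the start all counts are zero, all masks are empty, and the current state is the initial state of the first run to be built. Cells are processed in order of the number of arcs built, and then of $\rho$.

*Extension.* Add an arc from the current state to a state whose node $u\in W_\rho$ has not yet been used as a new node. The quota of the block $Z$ containing $u$ must be respected, and the last arc of a run must reach the prescribed state. Replace $T_Z$, in every possible way, by a member of $\mathcal U(m_Z)$ containing the nodes now used in $Z$. Leave the other masks unchanged. Store the result in the corresponding cell if it passes the following test.

*Test.* Suppose the unbuilt parts of the unfinished runs lead from nodes $u_j$ to nodes $u_j'$. For some choice of $f_j\in F(u_j,u_j')$, the cost of the partial solution plus $\sum_jf_j$ must be $k$-close at the node of $\alpha'$.

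*Change of run.* When a run is complete, move to the initial state of the next one. Remove from the label the blocks that leave the window. Give each entering block count zero and the empty mask; this is valid because it belongs to no earlier window. Store the partial solution under its new label.

When all runs are complete, join them to the given route and store the result in the list of $(\alpha',B')$.

### The iteration

Compute the static fronts and set $Q=\varnothing$. For each $s\ne d$ in turn, keep the current $Q$, set $k=0$, and proceed as follows.

**Step 1.** Run $\mathrm{DP}(H_Q,k)$. Let $Y$ be the set of nondominated costs among the routes returned for $d^\circ$ and $d^*$ together.

**Step 2.** If a route returned for $d^*$ has its cost in $Y$, evaluate the first pair along that path which is not in $Q$. Add the pair to $Q$ and go to Step 1.

**Step 3.** If $k<n-1$ and some vector $f+(k+1)\omega$ with $f\in F(s,d)$ is dominated by no member of $Y$, increase $k$ by one and go to Step 1. Otherwise report $Y$ as the true front of $s$.

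**Step 4.** List the paths by depth-first search over simple initial segments starting at $s$. To test a segment, delete from $H_Q$ all arcs that leave one of its nonfinal nodes by a link outside the segment, and run DP with the current $k$. Accept the segment if a route returned for $d^\circ$ has its cost in $Y$. Extend only accepted segments. Output those that reach $d$, with their costs.

## 4. AN EXAMPLE

Let $d=4$ and $\omega=(1,1)$, and let all travel times be $1$. The lower bounds are as follows.

| Link | (1,2) | (1,3) | (2,3) | (3,2) | (2,4) | (3,4) |
|---|---|---|---|---|---|---|
| $\ell_e$ | (1,1) | (5,4) | (1,1) | (1,1) | (1,1) | (5,1) |

Costs equal lower bounds, except that link $(2,4)$ costs $(3,4)$ before time $3$. For $s=1$ we have $F(1,4)=\{(2,2)\}$, and the algorithm proceeds as follows.

| $k$ | Path examined | Pairs evaluated | $Y$ in Step 3 | Outcome |
|---|---|---|---|---|
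| 0 | 1–2–4 | $((1,2),0)$, $((2,4),1)$ | $\varnothing$ | increase $k$ |
| 1 | 1–2–3–4 | $((2,3),1)$, $((3,4),2)$ | $\{(7,3)\}$ | increase $k$ |
| 2 | none | none | $\{(4,5),(7,3)\}$ | $(5,5)$ is dominated; stop |

The efficient paths are 1–2–4 and 1–2–3–4. Link $(1,3)$ is never evaluated. The walk 1–2–3–2–4 costs $(4,4)$, so a method that allowed repeated nodes would lose the first efficient path.

*Remark:* A larger example separates the algorithm from that of [10]. The *ladder* has nodes $x_0,\dots,x_m$, with two paths $x_{j-1}\to u_j\to x_j$ and $x_{j-1}\to u'_j\to x_j$ for each $j$. Add a link $(x_m,d)$, and take $p=1$ and unit travel times. All links cost $1$, with two exceptions: $(x_{j-1},u_j)$ costs $1+2^{-j-2}$, and $(x_m,d)$ costs $3/2$ at integer times. Let the lower bounds be the infima, and let $\omega=1$.

The $2^m$ paths from $x_0$ have distinct $\Gamma_0$-costs below $2m+5/4$ and true costs at least $2m+3/2$. The algorithm of [10] must therefore put all of them into its forbidden set, one per iteration. Here $\kappa=0$, $\Phi=\Lambda=1$ and $q\le n^3$, so the present algorithm takes polynomial time by Theorem 4.

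## 5. THEORETICAL RESULTS

We first identify the evaluations that cannot be avoided. We then justify the dynamic programming phase and combine the two results.

**THEOREM 1:** *Fix $G$, $d$ and the lower bounds. Suppose that an algorithm, possibly randomized, accesses the link functions only by evaluation. Suppose that for all functions allowed in Section 2 it halts almost surely, and returns exactly the efficient paths with their costs with probability at least $1-\eta$. Then on each instance it evaluates each critical pair with probability at least $1-2\eta$. In particular, a correct deterministic algorithm evaluates all critical pairs.*

*Proof:* Let $(e,t)$ be critical in an instance $I$. Let the witness $\Pi\in P_s$ have links $e_1,\dots,e_m$, with $e=e_j$, and let $z$ be the total in the definition of a critical pair. We construct an instance $I'$ with a different answer.

Case 1: $z=\Gamma(\Pi)$. Then $\Pi$ is efficient. Obtain $I'$ by adding $(1,\dots,1)$ to $c_e$ at the single time $t$. The pair $(\Pi,z)$ belongs to the answer for $I$ but not to the answer for $I'$.

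Case 2: $z\ne\Gamma(\Pi)$. On $I$, only countably many times are evaluated with positive probability, since for each $r$ the time of the $r$-th evaluation has countably many atoms. Choose $t=t_j<t_{j+1}<\dots<t_m$ with $t_{j+1},\dots,t_m$ outside this countable set. Obtain $I'$ by setting
$$c_{e_i}(t_i)=\ell_{e_i}\quad(j\le i\le m),\qquad \tau_{e_i}(t_i)=t_{i+1}-t_i\quad(j\le i<m).$$
The links of $\Pi$ are distinct, so $\Pi$ costs $z$ in $I'$.

Suppose the two answers agree. Then some member $y$ of the common front of $s$ satisfies $y\le z$. No true cost in $I$ of a path in $P_s$ dominates $z$, so $y=z$. Thus $\Pi$ is efficient in $I'$, and $(\Pi,z)$ belongs to both answers. This contradicts $z\ne\Gamma(\Pi)$.

In either case, run the algorithm on $I$ and $I'$ with the same random choices. Outside a null event, the outputs coincide unless $(e,t)$ is evaluated on $I$. When they coincide, one is wrong, and this has probability at most $2\eta$. □

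**THEOREM 2:** *Let $\alpha_0,\dots,\alpha_L$ be a $k$-close route with $L\ge1$. There are cut positions, including $0$ and $L$, and a barrier $B_x$ for each cut position $x$, with $B_0=\{s\}$ and $B_L=N$, such that the section between any two consecutive cut positions $x<x'$ follows a plan from $(\alpha_x,B_x)$ to $(\alpha_{x'},B_{x'})$.*

*Proof:*

A. *Levels.* Let $v_i$ be the node of $\alpha_i$, and let $y_i$ be the cost of the first $i$ arcs. Each arc costs at least $\omega$, so $y_i-i\omega$ is nondecreasing in $i$. Hence the balls
$$R[i,\theta]=R(y_i-i\omega+\theta\omega)$$
grow with both $i$ and $\theta$. We have $v_0\in R[0,0]$. By (1), $v_i\in R[i,\theta]$ implies $v_{i+1}\in R[i+1,\theta+1]$.

Let $\lambda(i)$ be the least integer $\theta\ge0$ with $v_i\in R[i,\theta]$, and put $\sigma_i=i-\lambda(i)$. Then $\lambda(0)=0$ and $\lambda(i+1)\le\lambda(i)+1$, so $0=\sigma_0\le\dots\le\sigma_L$.

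Moreover $\sigma_L\le k$. For $k=n-1$ this follows from $L\le n-1$. For smaller $k$, the inequality $\sigma_L\ge k+1$ would give $v_L\in R(y_L-(k+1)\omega)$, contrary to closeness. Thus
$$i-k\le\lambda(i)\le i.\tag{3}$$
For $0\le a\le L$ and integers $\theta\ge0$, monotonicity gives
$$i\le a,\quad\lambda(i)\le\theta\quad\Longrightarrow\quad v_i\in R[a,\theta],\tag{4}$$
$$i\ge a,\quad\lambda(i)>\theta\quad\Longrightarrow\quad v_i\notin R[a,\theta].\tag{5}$$

B. *Sections.* Put $\mu(x)=\max_{i\le x}\lambda(i)$. Declare $x$ with $0<x<L$ to be a cut position if $\lambda(j)>\mu(x)$ for all $j>x$, and then set $B_x=R[x,\mu(x)]$. By (4) and (5), $B_x$ contains $v_0,\dots,v_x$ and no later node of the route. Together with $B_0$ and $B_L$, these barriers form a strictly increasing chain.

Any position that is not a cut position lies in an integer interval $[i,j)$ with $\lambda(j)\le\lambda(i)$, that is, with $j-i\le\sigma_j-\sigma_i$. Take a minimal family of such intervals covering these positions. No integer lies in three of them, since among three intervals with a common point one is covered by the other two. Each increment $\sigma_{i+1}-\sigma_i$ is therefore counted at most twice, and the total length of the intervals is at most $2\sigma_L\le2k$. Consecutive cut positions thus satisfy $x'-x\le2k+1$.

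Fix such $x<x'$. The new nodes $v_{x+1},\dots,v_{x'}$ lie in $B_{x'}\setminus B_x$.

C. *Runs.* We use a shifting argument in the manner of Baker [2]. For an offset $a\in\{0,\dots,b-1\}$, let $g(i)=\lfloor(\lambda(i)+a)/b\rfloor$. The number of offsets with $g(i)\ne g(i+1)$ is at most
$$|\lambda(i+1)-\lambda(i)|\le1+\sigma_{i+1}-\sigma_i.$$
The sum over $x<i<x'$ is at most $3k$. Choose an offset for which $g$ changes at most $3k/b\le3/\delta$ times on $x+1,\dots,x'$.

These positions split into at most $h$ maximal intervals on which $g$ is constant. The arcs entering the positions of one interval form a run. Order the runs by increasing $g$, breaking ties arbitrarily.

D. *Windows.* For a run with value $g$, put $\theta=gb-a$ and $\theta'=\theta+b-1$. Its positions satisfy $\theta\le\lambda(i)\le\theta'$; in particular $\theta\le L$ and $\theta'\ge0$. Assign to it the balls
$$U=R[\min\{L,\theta'+k\},\theta'],\qquad D=\begin{cases}R[\theta-1,\theta-1],&\theta\ge1,\\ \varnothing,&\theta\le0.\end{cases}$$
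Both grow with $g$. By (3), each position $i$ of the run satisfies $\theta\le i\le\theta'+k$. So $v_i\in U\setminus D$ by (4) and (5).

Now let $j$ be any position of the route. If $j<\theta$, then (3) and (4) give $v_j\in D$. If $j>\theta'+k$, then (3) and (5) give $v_j\notin U$. Thus $U\setminus D$ contains at most $k+b$ nodes of the route.

E. *Quotas.* Divide $\{1,\dots,n\}$ into intervals containing at most $b$ new nodes of the section each. This takes at most $\lceil(2k+1)/b\rceil\le h$ intervals. Let $m_Z$ be the number of these nodes in the block $Z$. Then $m_Z\le b$, and (2) follows from part D. The section follows the plan so defined. □

**THEOREM 3:** *The procedure $\mathrm{DP}(H,k)$ returns only $k$-close routes of $H$. For every $k$-close route of $H$ with at least one arc, it returns a route with the same last state and no greater cost. If $k\le\kappa$ and all pairs in $Q$ are critical, it uses at most*
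$$C(\varepsilon,p)\,(2+\varepsilon)^k\,\big((n+q)\Phi\big)^{O(p/\varepsilon)}\Lambda^3\tag{6}$$
*operations.*

*Proof:*

A. *Soundness.* Inductively, a route in the list of $(\alpha,B)$ ends at $\alpha$ and has all its nodes in $B$. A completed construction adds distinct nodes of $B'\setminus B$, so it produces a route to $\alpha'$ within $B'$. The test at its last arc says that this route is $k$-close.

B. *Completeness.* Fix a $k$-close route, the *target*, and decompose it by Theorem 2, keeping the notation of that proof. By (1), every initial part of the target is $k$-close. We show by induction that, for each cut position $x$, the list of $(\alpha_x,B_x)$ contains a route of cost at most $y_x$. This holds for $x=0$.

Take such a route at $x$, and the plan followed by the target from $x$ to the next cut position $x'$. Build this section of the target in the planned order. At any stage, let $X$ be the set of its new nodes that remain to be added. We claim that some stored partial solution $A$ has these properties:

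- its cell has the same run index, number of arcs, current state and counts as the target at this stage;
- every mask of its cell misses $X$;
- its cost is at most $y_x$ plus the cost of the target's arcs built so far in this section.

The claim holds initially. Suppose that the target's next arc adds the node $u\in X$, which lies in the block $Z$. Let $A_Z$ be the set of new nodes of $A$ in $Z$. Since $A_Z\subseteq T_Z$ and $T_Z$ misses $X$, the node $u$ is unused in $A$. The counts agree, so the same arc may be added to $A$.

The sets $A_Z\cup\{u\}$ and $(X\setminus\{u\})\cap Z$ are disjoint. Their total size is at most $m_Z$, again because the counts agree. Some member of $\mathcal U(m_Z)$ therefore contains the first and misses the second. Use it as the new mask.

For each unbuilt part, choose a static front vector that is at most the cost of the corresponding part of the target. The total in the test is then at most $y_{x'}$, so the test is passed. The extension, or a partial solution of no greater cost in the same cell, remains stored.

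A change of run only removes masks and introduces empty ones, so it also preserves the claim. At the end we obtain the required route at $x'$. The case $x'=L$ proves completeness.

C. *Operations.* The routes in the list of a pair $(\alpha,B)$ have incomparable mixed costs that are $\kappa$-close. There are at most $\Lambda$ of them.

The partial solutions in one cell have unbuilt parts with the same endpoints. Group them by a choice of the vectors $f_j$ that passes the test. There are at most $\Phi^h$ groups. Within a group, adding the common vector $\sum_jf_j$ gives incomparable $\kappa$-close costs of walks from $s$ to the node of $\alpha'$. Each such walk has at most $n-1$ built links and at most $2n-1$ inserted static paths, hence at most $2n^2$ links. Its cost is therefore a mixed cost. A cell thus holds at most $\Phi^h\Lambda$ partial solutions.

Let $M=q+n+2$. Choose $J=2^{O(\log^2(k+2))}\log n$ so that $(b+1)(|\mathcal U(m)|+1)\le2^mJ$ for all $m\le b$. The number of plans, including their end pairs, is at most
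$$C(\varepsilon,p)\,(M\Phi)^{O(ph)}(b+1)^{h^3}.$$
By (2), the number of cells at each stage of one construction is at most
$$M\,2^{k+b}J^{h^3}.$$
An extension changes only one mask, so each partial solution has at most $n2^bJ$ extensions. Testing an extension, locating its cell in a search tree and storing it take at most $C(\varepsilon,p)(M\Phi)^{O(h)}\Lambda$ operations. There are $O(n)$ stages, and each plan is used with at most $\Lambda$ initial routes. The total is at most
$$C(\varepsilon,p)\,2^{k+2b}J^{O(h^3)}(M\Phi)^{O(ph)}\Lambda^3.$$
For fixed $\varepsilon$, the factor $J^{O(h^3)}$ is at most a constant times $2^{\delta k}n$. Also $b\le\delta k+1$ and $2^{1+3\delta}=2^{1+\varepsilon/2}\le2+\varepsilon$. This gives (6). □

We can now prove the main result, which strengthens Theorem 4 of [10].

**THEOREM 4:** *Fix $p$ and $0<\varepsilon\le1$. On every network of Section 2, the algorithm returns exactly the efficient paths from every start node, with their costs. It evaluates each critical pair once and evaluates no other pair. Consequently, every evaluation it makes is made by every correct deterministic algorithm in the model of Theorem 1.*

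*Steps 1–3 find all true fronts in at most*
$$\mathcal T=C(\varepsilon,p)\,(2+\varepsilon)^\kappa\,\big((n+q)\Phi\big)^{O(p/\varepsilon)}\Lambda^3$$
*operations. Step 4 uses at most $\mathcal T$ further operations per path listed.*

*Proof:* Fix $s$. All paths below belong to $P_s$, and closeness refers to $d$.

A. *Evaluations.* A vector that dominates a $k$-close vector is itself $k$-close. By Theorem 3, the set $Y$ in Step 1 therefore consists exactly of the $k$-close nondominated values of $\Gamma_Q$. Since $\Gamma_Q\le\Gamma$, no true cost dominates a member of $Y$. So the path selected in Step 2 is a witness for the pair evaluated there. That pair is not yet in $Q$, so there are at most $q$ evaluations in all.

B. *The set $Y$.* We claim that, whenever Step 3 is reached, the paths with $\Gamma_Q(\Pi)\in Y$ are settled and are exactly the efficient paths with $k$-close true cost.

Let $\Gamma_Q(\Pi)\in Y$. If $\Pi$ were not settled, Theorem 3 would supply a returned route to $d^*$ of no greater cost, hence of equal cost, and Step 2 would have applied. So $\Pi$ is settled, and it is efficient by part A. In particular, all members of $Y$ are true costs.

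Conversely, let $\Pi$ be efficient with $k$-close true cost. Then $\Gamma_Q(\Pi)$ is $k$-close, so some $y\in Y$ satisfies
$$y\le\Gamma_Q(\Pi)\le\Gamma(\Pi).$$
Since $y$ is a true cost, both inequalities are equalities. This proves the claim.

C. *Stopping.* Suppose Step 3 reports $Y$ with $k<n-1$. A vector that is not $k$-close is at least $f+(k+1)\omega$ for some $f\in F(s,d)$, so it is dominated by a member of $Y$. Every efficient path therefore has $k$-close cost. For $k=n-1$ this holds by convention. By part B, $Y$ is the true front.

Suppose next that Step 3 is reached with $k=\kappa<n-1$. By the definition of $\kappa$, every vector that is not $\kappa$-close is dominated by a true cost. Part B again shows that $Y$ is the true front. Each $f+(\kappa+1)\omega$ is dominated by a true cost, hence by a member of $Y$, so $Y$ is reported. Thus $k$ never exceeds $\kappa$.

Over all start nodes, Step 1 is performed at most $q+n^2$ times. Theorem 3 gives the stated bound.

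D. *Listing.* The routes to $d^\circ$ that survive the deletions in Step 4 are the settled paths beginning with the tested segment. If one of them is efficient, Theorem 3 returns a route of no greater cost, and hence of the same cost, which lies in $Y$. Conversely, a returned route with cost in $Y$ is efficient. Since all efficient paths are settled, a segment is accepted if and only if it begins an efficient path. The search therefore lists each efficient path once, using at most $n^2$ calls of DP per path.

The algorithm is thus correct on every instance. By Theorem 1 it evaluates every critical pair, and by part A it evaluates no other. □

*Remark:* A single cheap link need not force $\omega$ to be small. It suffices that $\omega\ge0$ and that $\Gamma_0(K)\ge|K|\,\omega$ for every directed cycle $K$. In that case no coordinate of the weights $\ell_e-\omega$ has a negative cycle, so shortest-path potentials give vectors $\varphi(u)$ with $\ell_{(u,v)}+\varphi(u)-\varphi(v)\ge\omega$. Adding $\varphi(u)-\varphi(v)$ to the cost and the lower bound of each link $(u,v)$ translates the costs of all walks with given endpoints by the same vector. The efficient paths and the parameters are unchanged, and Theorem 4 applies.

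### The comparison with time-invariant dynamic programming

We measure the time-invariant problem by $n$ and $\Phi$. The next theorem gives conditions under which the dynamic problem is polynomial in these quantities.

**THEOREM 5:** *If all costs and lower bounds are integers at most $\bar c$, then $\Lambda\le(2n^2\bar c+1)^{p-1}$. Without any bound on the size of the costs, suppose that either*

*(i) $p=1$; or*

*(ii) $p=2$, all costs and lower bounds are positive integers, $\omega=(1,1)$ and $\kappa<n-1$.*

*Then the true fronts are found in $C(\varepsilon)(2+\varepsilon)^\kappa((n+q)\Phi)^{O(1/\varepsilon)}$ operations. This is polynomial in $n$ and $\Phi$ if, in addition, $q\le(n\Phi)^{O(1)}$ and $\kappa=O(\log(n\Phi))$.*

*Proof:* Two incomparable vectors cannot agree in $p-1$ coordinates. This proves the first assertion, and also shows that $\Lambda=1$ in case (i).

In case (ii), let $z$ be a mixed cost from $s$ to $u$ that is $\kappa$-close. Some $f\in F(s,u)$ satisfies $f\le z$. By closeness, $0\le z_j-f_j\le\kappa$ for $j=1$ or $j=2$. A set of pairwise incomparable vectors has at most one member for each choice of $f$, $j$ and the integer $z_j-f_j$. Hence $\Lambda\le2(\kappa+1)\Phi$. Now apply Theorem 4. □

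The polynomial bound rests on three conditions: on $q$, on the objectives, and on $\kappa$. The final theorem shows what happens when each is omitted. In parts (b) and (c) the link functions are given explicitly.

**THEOREM 6:**

*(a) There are instances with $n=3m+2$, $p=1$, $\kappa=0$, $\Phi=1$ and one efficient path per start node, on which every correct deterministic algorithm in the model of Theorem 1 makes at least $2^m$ evaluations.*

*(b) Computing the true fronts is NP-hard for three positive integer objectives, and for two positive rational objectives. This holds even if $\omega=(1,\dots,1)$, $\kappa=0$, $\Phi=1$, $q\le n^3$ and each front has at most four members.*

*(c) Deciding whether a digraph has a path on $k$ nodes reduces in polynomial time to computing the true fronts of an instance with $p=1$, $\Phi=1$, $q\le n^3$ and $\kappa\le k+1$. In particular, this case is NP-hard when $\kappa$ is unrestricted.*

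*Proof:*

A. In the instance of the remark in Section 4, give $(x_{j-1},u_j)$ the travel time $1+2^j$. The $2^m$ paths from $x_0$ enter $(x_m,d)$ at distinct integer times. Each is a witness for its last pair, since the relevant total is below $2m+5/4$ and every true cost from $x_0$ is at least $2m+3/2$. From any start node, the only efficient path takes $u'_j$ at every choice, and its true cost exceeds the static optimum by $1/2$. Theorem 1 gives (a).

B. We hide a number problem behind a few dominating paths, an idea used for static networks by Bökler *et al.* [5]. Let $\nu_1,\dots,\nu_m$ be positive integers with sum $2S$, forming an instance of PARTITION. Take the ladder with $d=x_m$, and add three internally disjoint paths of $2m$ links from $x_0$ to $d$. All travel times are $1$ and all lower bounds are $(1,1,1)$. Costs equal lower bounds, apart from these surcharges:

- $(0,\nu_j,0)$ on $(x_{j-1},u_j)$ and $(0,0,\nu_j)$ on $(x_{j-1},u'_j)$, at time $2j-2$ only;
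- $(1,0,0)$, $(0,S+1,0)$ and $(0,0,S+1)$ on the first links of the three added paths, at time $0$ only.

All paths between two given nodes have the same number of links, so $\Phi=1$. A path that does not start at $x_0$ pays no surcharge. The first added path then shows that $\kappa=0$.

A ladder path from $x_0$ pays the surcharge $(0,\xi,2S-\xi)$, where $\xi$ is a subset sum. If $\xi\ne S$, this is at least the surcharge of the second or third added path. If $\xi=S$, it is nondominated. So the front of $x_0$ has four members if a partition exists and three otherwise.

For two rational objectives, delete the first coordinate and the first added path, and divide all surcharges by $S+1$. The surcharge $(1,0)$ shows that $\kappa=0$. The front of $x_0$ now has three members if a partition exists and two otherwise. This proves (b).

C. Add to the digraph a node $s$ with links to all original nodes, and a node $d$ with links from all original nodes. All travel times and lower bounds are $1$, and $\omega=1$. All links cost $1$, except that a link into $d$ costs $k+2$ unless it is entered at time $k$.

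A path from $s$ through exactly $k$ original nodes costs $k+1$, and every other path from $s$ costs at least $k+3$. From any start node, the true optimum exceeds the static one by at most $k+1$. This proves (c). □

## 6. FUTURE RESEARCH

By Theorem 6(c), a base smaller than $2$ in Theorem 4 would give the same base for directed $k$-Path. To our knowledge the best bound for that problem is still Williams' randomized $2^k$ [20]; see [13]. We do not claim that the base $2$ is necessary. Subexponential algorithms have recently been announced for directed Hamiltonicity [22] and for undirected path problems [23], and it would be valuable to know whether those methods extend to time-dependent vector costs.

The degree of the polynomial in Theorem 4 grows with $p/\varepsilon$, so the dynamic programming phase is of theoretical interest as it stands. Whether the degree can be made independent of $\varepsilon$ is left open. The optimality of the evaluations does not depend on this phase: it holds for any procedure with the first two properties in Theorem 3.

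Finally, Theorem 1 concerns algorithms that are valid for all bounded link functions. If travel times are known in advance, or costs obey a known Lipschitz bound, fewer evaluations may suffice. The least number needed under such assumptions is not determined here.

## REFERENCES

1. S. AKMAL, V. VASSILEVSKA WILLIAMS, R. WILLIAMS and Z. XU, *Faster Detours in Undirected Graphs*, arXiv:2307.01781, 2023.
2. B. S. BAKER, *Approximation Algorithms for NP-Complete Problems on Planar Graphs*, J. ACM, 1994, *41*, p. 153-180.
3. R. E. BELLMAN, *On a Routing Problem*, Quarterly Appl. Math., 1958, *16*, p. 87-90.
4. I. BEZÁKOVÁ, R. CURTICAPEAN, H. DELL and F. V. FOMIN, *Finding Detours is Fixed-Parameter Tractable*, SIAM J. Discrete Math., 2019, *33*; arXiv:1607.07737.
5. F. BÖKLER, M. EHRGOTT, C. MORRIS and P. MUTZEL, *Output-Sensitive Complexity of Multiobjective Combinatorial Optimization*, J. Multi-Criteria Decis. Anal., 2017, *24*, p. 25-36.
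6. A. CASTEIGTS, A.-S. HIMMEL, H. MOLTER and P. ZSCHOCHE, *Finding Temporal Paths under Waiting Time Constraints*, Algorithmica, 2021, *83*; arXiv:1909.06437.
7. K. L. COOKE and E. HALSEY, *The Shortest Route Through a Network with Time-Dependent Internodal Transit Times*, J. Math. Anal. Appl., 1966, *14*, p. 493-498.
8. R. DECHTER and J. PEARL, *Generalized Best-First Search Strategies and the Optimality of A\**, J. ACM, 1985, *32*, p. 505-536.
9. C. M. DELLIN and S. S. SRINIVASA, *A Unifying Formalism for Shortest Path Problems with Expensive Edge Evaluations via Lazy Best-First Search over Paths with Edge Selectors*, Proc. ICAPS, 2016; arXiv:1603.03490.
10. T. GETACHEW, M. KOSTREVA and L. LANCASTER, *A Generalization of Dynamic Programming for Pareto Optimization in Dynamic Networks*, RAIRO Oper. Res., 2000, *34*, p. 27-47.
11. N. HAGHTALAB, S. MACKENZIE, A. D. PROCACCIA, O. SALZMAN and S. S. SRINIVASA, *The Provable Virtue of Laziness in Motion Planning*, Proc. ICAPS, 2018.
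12. H. W. HAMACHER, S. RUZIKA and S. A. TJANDRA, *Algorithms for Time-Dependent Bicriteria Shortest Path Problems*, Discrete Optim., 2006, *3*, p. 238-254.
13. T. KOANA and S. KUMABE, *Breaking the $2^n$ Barrier for Directed Hamiltonicity*, arXiv:2609.39062, 2026.
14. M. M. KOSTREVA and M. M. WIECEK, *Time Dependency in Multiple Objective Dynamic Programming*, J. Math. Anal. Appl., 1993, *173*, p. 289-307.
15. L. MANDOW and J. L. PÉREZ DE LA CRUZ, *Multiobjective A\* Search with Consistent Heuristics*, J. ACM, 2010, *57*.
16. E. MARICA, C. THIELEN and A. WITTMANN, *Label Correcting Algorithms for the Multiobjective Temporal Shortest Path Problem*, arXiv:2605.05954, 2026.
17. E. Q. V. MARTINS, *On a Multicriteria Shortest Path Problem*, European J. Oper. Res., 1984, *16*, p. 236-245.
18. M. NAOR, L. J. SCHULMAN and A. SRINIVASAN, *Splitters and Near-Optimal Derandomization*, Proc. FOCS, 1995, p. 182-191.
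19. J. NEDERLOF, *Weighted $k$-Path and Other Problems in Almost $O^*(2^k)$ Deterministic Time via Dynamic Representative Sets*, arXiv:2512.08583, 2025.
20. R. WILLIAMS, *Finding Paths of Length $k$ in $O^*(2^k)$ Time*, Inform. Process. Lett., 2009, *109*, p. 315-318.
21. P. ZSCHOCHE, *Restless Temporal Path Parameterized Above Lower Bounds*, Proc. STACS, 2023; arXiv:2203.15862.
22. *After ETH: Directed Hamiltonicity in Subexponential Time*, preprint, arXiv:2612.06420, 2026.
23. *After ETH: Subexponential Parameterized Algorithms for Undirected Paths and Cycles*, preprint, arXiv:2612.13406, 2026.
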